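# A Short Proof of Approximate Pufferfish Privacy for Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding showed that, for Gaussian priors, Laplace noise scaled to the gaps in mean and standard deviation gives $(\epsilon,\delta)$-pufferfish privacy. We prove this theorem, with the same constant, using one pointwise inequality and one integration. The two output distributions are marginals of explicit densities on the plane, and these densities are within a factor $e^\epsilon$ on a strip of probability $1-\delta$. The proof has no cases and covers equal variances and deterministic data directly. We also show that the constant is the best one depending on $\delta$ alone. The claimed extension to Gaussian mixture models (GMMs) is false; we give a counterexample and a valid replacement.

## I. Introduction

A published statistic can reveal an attribute that was never itself published. Differential privacy limits this risk by requiring neighboring databases to produce nearly the same output distribution [2]. Pufferfish privacy [3] treats data that remain random once the secret is fixed. It requires two competing secrets to produce nearly the same output distribution under every prior belief the adversary may hold.

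The noise must then mask the difference between two distributions. For Gaussian priors, the main theorem of Ding [1, Theorem 1] says that a Laplace scale of
$$\frac{|\mu_i-\mu_j|+|\sigma_i-\sigma_j|\,Q^{-1}(\delta/2)}{\epsilon}$$
suffices. The proof in [1] estimates a signed integral along Monge's transport map, then bounds a noncentral Gaussian tail by a case analysis. This paper gives a direct proof.

### A. Our Contributions

1. We prove [1, Theorem 1] at full strength from the definition of privacy and the triangle inequality. Appendix A contains the whole proof and uses no cited result. The same argument handles translation priors, which are proved separately in [1].
2. We disprove the GMM calibration of [1, Theorem 2 and Corollary 2] and derive a valid one.
3. We show that $Q^{-1}(\delta/2)$ cannot be replaced by a smaller function of $\delta$ alone. The possibility of reducing it is raised in [1, Section VI].

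### B. Related Works

Bounding a ratio of Laplace densities by the triangle inequality is due to Dwork, McSherry, Nissim and Smith [2]. Song, Wang and Chaudhuri [4] applied this bound along a coupling of the priors.

Apart from [1], the closest work is that of Chen and Ohrimenko [5, Theorem 3.2]. They show that Laplace noise of scale $W/\epsilon$ gives an $(\epsilon,\delta)$ guarantee whenever some coupling keeps the priors within distance $W$ with probability at least $1-\delta$. Related results appear in [6, Appendix C] and [7, Section 4.1]. Combining [5] with the coupling in [1] gives the shortest proof of Ding's theorem that we know how to assemble from the literature. Our proof rests on the same idea of ignoring a set of probability $\delta$, and Section V-A compares the two.

Deducing privacy from a density ratio that is bounded with high probability is standard; see [8, Appendix A]. Our final inequality has the hypothesis-testing form of [9] and [10, Theorem 2.1]. The recent papers [11], [12] study Gaussian priors and Wasserstein calibration under Rényi pufferfish privacy, a different guarantee.

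### C. Notation

We write $\mathcal G(\mu,\sigma^2)$ for the normal distribution, where $\sigma\ge0$ and $\sigma=0$ means a point mass. The variable $Z\sim\mathcal G(0,1)$ has density $\varphi$ and tail $Q(t)=\Pr(Z>t)$. Put $\tau^*(\delta)=Q^{-1}(\delta/2)$, so that
$$\Pr\big(|Z|\le\tau^*(\delta)\big)=1-\delta. \tag{1}$$
We use the conventions $\tau^*(0)=\infty$ and $0\cdot\infty=0$. A maximum over an infinite set means a supremum.

### D. Organization

Section II fixes the setting. Sections III and IV state the results for Gaussian and GMM priors. Section V compares the proofs and examines the constant. The proofs are in the appendices.

## II. Preliminaries

Let $S$ be the secret, $X$ the real-valued data and $Y$ the released value. A prior belief $\rho$ specifies the distribution of $X|s$ for each secret $s$. The set $\mathbb S$ lists the pairs of secrets to be kept indistinguishable. Once $\rho$ and $(s_i,s_j)\in\mathbb S$ are fixed, we abbreviate
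$$P_k(B)=\Pr(Y\in B\mid s_k,\rho),\qquad k\in\{i,j\}.$$

**Definition 1** ([1], [3]). Let $\epsilon>0$ and $\delta\in[0,1)$. The release $Y$ is *$(\epsilon,\delta)$-pufferfish private* on $\mathbb S$ if
$$P_i(B)\le e^\epsilon P_j(B)+\delta \tag{2}$$
for every $\rho$, every $(s_i,s_j)\in\mathbb S$ and every measurable $B\subseteq\mathbb R$.

### A. Privatization Mechanism

Throughout, $Y=X+N$. The noise $N\sim\mathcal L(b)$ has density $\frac1{2b}e^{-|x|/b}$ with $b>0$, and is independent of all other variables.

## III. Gaussian Priors

**Theorem 1** (Ding [1, Theorem 1]). *Suppose that, under each $\rho$, $X|s_i\sim\mathcal G(\mu_i,\sigma_i^2)$ and $X|s_j\sim\mathcal G(\mu_j,\sigma_j^2)$ for every $(s_i,s_j)\in\mathbb S$. If*
$$b\ \ge\ \frac1\epsilon\max_{\rho,\,(s_i,s_j)\in\mathbb S}\big\{|\mu_i-\mu_j|+|\sigma_i-\sigma_j|\,\tau^*(\delta)\big\}, \tag{3}$$
*then $Y$ is $(\epsilon,\delta)$-pufferfish private on $\mathbb S$.*

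See Appendix A for the proof. Geometrically, the output under $s_k$ is Laplace noise around the line $y=\mu_k+\sigma_kz$, evaluated at a standard normal $z$. Condition (3) says exactly that the two lines stay within $\epsilon b$ of each other over $|z|\le\tau^*(\delta)$.

### A. Other Location-Scale Priors

**Remark 1.** The proof uses normality only through (1). Replacing $\varphi(z)\,dz$ by the law of any real random variable $V$ proves the theorem for priors $\mu_k+\sigma_kV$, with any $\tau$ such that $\Pr(|V|\le\tau)\ge1-\delta$ in place of $\tau^*(\delta)$.

Taking $\sigma_i=\sigma_j=1$, $\tau=\infty$ and $\delta=0$ gives the result for arbitrary translation priors [1, Remark 1]. Taking also $V=0$ gives the scalar Laplace mechanism of [2].

## IV. GMM Priors

Now let
$$X|s_i\sim\sum_m\alpha_{im}\,\mathcal G(\mu_{im},\sigma_{im}^2),\qquad X|s_j\sim\sum_l\alpha_{jl}\,\mathcal G(\mu_{jl},\sigma_{jl}^2)$$
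be finite mixtures. A *matching* is a nonnegative matrix $(w_{ml})$ with row sums $\alpha_{im}$ and column sums $\alpha_{jl}$. Put
$$\Delta_{ml}(\delta)=|\mu_{im}-\mu_{jl}|+|\sigma_{im}-\sigma_{jl}|\,\tau^*(\delta).$$

Theorem 2 of [1] asserts that $(\epsilon,\delta)$-pufferfish privacy holds if, for every $\rho$ and every secret pair,
$$\epsilon b\ \ge\ \sum_{m,l}w^*_{ml}\,\Delta_{ml}(\delta), \tag{4}$$
where $w^*$ is the matching of least quadratic transport cost. This assertion is false, because a distant component of small weight adds little to the average but remains easy to detect.

**Proposition 1.** *Let $\epsilon=1$, $b=10$, and*
$$X|s_i\sim0.9\,\mathcal G(1,1)+0.1\,\mathcal G(91,1),\qquad X|s_j\sim\mathcal G(0,1).$$
*Then (4) holds for every $\delta$, but (2) fails for every $\delta\le0.08$.*

See Appendix B for the proof. Writing $\mathcal G(0,1)$ as two identical components with weights $0.9$ and $0.1$ shows that the example also refutes [1, Corollary 2]. The gap in [1, Appendix C] occurs where the sum over $m$ is moved inside an integral whose measure depends on $m$. The example does not address the values $\delta=0.3$ and $0.5$ used in the experiments of [1].

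A valid condition is obtained by averaging the failure probabilities instead of the distances.

**Theorem 2.** *Suppose that, for every $\rho$ and $(s_i,s_j)\in\mathbb S$, there are a matching $w$ and numbers $\delta_{ml}\in[0,1]$ such that*
$$\sum_{m,l}w_{ml}\delta_{ml}\le\delta,\qquad\text{and}\qquad \epsilon b\ge\Delta_{ml}(\delta_{ml})\ \text{ whenever }\delta_{ml}<1.$$
*Then $Y$ is $(\epsilon,\delta)$-pufferfish private on $\mathbb S$. In particular, (4) becomes sufficient when its right side is replaced by $\max\{\Delta_{ml}(\delta):w^*_{ml}>0\}$.*

The proof, in Appendix C, is the usual convexity argument.

## V. Discussion

### A. Comparison with Earlier Proofs

The proof in [1, Section II and Appendix A] has four stages:

1. It expresses $P_i(B)-e^\epsilon P_j(B)$ as a signed integral along the Monge map $T$.
2. It factors and bounds the integrand to reach $\Pr(|X-T(X)|>\epsilon b)$.
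3. It converts this probability to a noncentral normal tail, dividing by $\sigma_i$ and by $\sigma_i-\sigma_j$.
4. It bounds that tail in two cases, according to the sign of $(\mu_i-\mu_j)/(\sigma_i-\sigma_j)$.

Appendix A fixes the strip in advance, independently of the priors. Its probability is $1-\delta$ by definition, so stages 3 and 4 disappear, along with the divisions that fail for zero or equal variances. Comparing two nonnegative densities replaces stages 1 and 2.

The route through [5], written out in full, first constructs a coupling and checks its closeness condition. It then establishes the Laplace guarantee for deterministic inputs, and estimates the integral along the coupling separately on the good and bad sets. In Appendix A, the closeness check and the Laplace guarantee merge into one pointwise inequality, and only the good set is estimated.

The gain over this second route is modest. Using the same $Z$ for both secrets is Monge's coupling in other coordinates. We therefore claim fewer steps and less apparatus, but no new principle.

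### B. Sharpness of $\tau^*(\delta)$

Fixing the strip in advance loses nothing in the constant.

**Proposition 2.** *Let $\delta\in(0,1)$ and $0<t<\tau^*(\delta)$. If $\tau^*(\delta)$ is replaced by $t$ in (3), then Theorem 1 fails for all sufficiently large $\epsilon$.*

See Appendix D for the proof. The proposition leaves room for smaller factors that also depend on $\epsilon$ or on the priors.

## VI. Conclusion

Ding's calibration for Gaussian priors follows from comparing two densities on a strip, and its factor $\tau^*(\delta)$ is optimal among those depending only on $\delta$. For mixtures, the average distance between matched components is not a sufficient calibration, while the largest such distance is.

## Appendix A: Proof of Theorem 1

Fix $\rho$, $(s_i,s_j)$ and $B$. Since $Y|s_k$ is distributed as $\mu_k+\sigma_kZ+N$, the law $P_k$ is the $y$-marginal of the density
$$f_k(y,z)=\frac{\varphi(z)}{2b}\,e^{-|y-\mu_k-\sigma_kz|/b}.$$
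On the strip $|z|\le\tau^*(\delta)$, the triangle inequality and (3) show that the exponents for $k=i$ and $k=j$ differ by at most $\big(|\mu_i-\mu_j|+|\sigma_i-\sigma_j||z|\big)/b\le\epsilon$. So $f_i\le e^\epsilon f_j$ on the strip. Starting from (1) and using this bound where $y\in B$,
$$1-\delta=\iint_{|z|\le\tau^*(\delta)}f_i\ \le\ \iint_{y\notin B}f_i+e^\epsilon\iint_{y\in B}f_j\ =\ 1-P_i(B)+e^\epsilon P_j(B).$$
This is (2). ∎

## Appendix B: Proof of Proposition 1

Since $X|s_j$ has one component, the only matching is $(0.9,\,0.1)$. All variances are equal, so the right side of (4) is $0.9\cdot1+0.1\cdot91=10=\epsilon b$.

For any $b>0$ and real $x$, we have $\Pr(N>x)\le\frac12e^{-x/b}$, because the Laplace density at $u$ is at most $\frac1{2b}e^{-u/b}$. Conditioning on $Z$ gives
$$\Pr(Z+N>a)\le\tfrac12\,\mathbb E\,e^{(Z-a)/b}=\tfrac12\exp\Big(\frac1{2b^2}-\frac ab\Big). \tag{5}$$

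Take $b=10$ and $B=(45.5,\infty)$, and put $\eta=P_j(B)$. By (5), $\eta<\frac12e^{-4.5}<0.006$. By symmetry of $Z+N$, the noised component with mean $91$ gives $B$ probability $1-\eta$. Hence
$$P_i(B)-eP_j(B)\ \ge\ 0.1(1-\eta)-e\eta\ >\ 0.1-3\eta\ >\ 0.08.\qquad ∎$$

## Appendix C: Proof of Theorem 2

Fix $\rho$, $(s_i,s_j)$ and $B$. Let $P_{im}$ and $P_{jl}$ be the laws of the components after adding $N$. Then
$$P_{im}(B)\le e^\epsilon P_{jl}(B)+\delta_{ml}.$$
This follows from Theorem 1 if $\delta_{ml}<1$, and is trivial if $\delta_{ml}=1$. Multiplying by $w_{ml}$ and summing over $m$ and $l$ gives (2).

For the last assertion, take $w=w^*$, with $\delta_{ml}=\delta$ when $w^*_{ml}>0$ and $\delta_{ml}=1$ otherwise. ∎

## Appendix D: Proof of Proposition 2

Let $b=1$, $X|s_j\sim\mathcal G(0,1)$ and $X|s_i\sim\mathcal G(0,\sigma^2)$ with $\sigma=1+\epsilon/t$. Then (3), with $t$ in place of $\tau^*(\delta)$, holds with equality.

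Choose $u$ with $t<u<\tau^*(\delta)$, and put $B=\{y:|y|>u\sigma\}$. As $\epsilon\to\infty$, also $\sigma\to\infty$, and
$$P_i(B)=\Pr\big(|Z+N/\sigma|>u\big)\longrightarrow\Pr(|Z|>u)>\delta.$$
By (5) and symmetry,
$$e^\epsilon P_j(B)\le e^{(\sigma-1)t+1/2-u\sigma}\longrightarrow0.$$
So (2) fails for all sufficiently large $\epsilon$. ∎
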